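\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem*{hyp}{Planted Clique Hypothesis}
\newtheorem*{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Aut}{Aut}

\begin{document}

\title{Estimating a Blockmodel without Clustering It:\\ The $n^{1/3}$ Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a stochastic blockmodel with $n$ nodes, clusters of size $K$, and unknown constant edge densities $p>q$. Chen, Sanghavi and Xu showed that its parameters can be estimated in polynomial time when $K=\Omega(\sqrt n)$, which is also the size at which the clusters can be recovered.

We determine how far this guarantee can be improved. An estimator built from four signed subgraph counts is consistent as soon as $K\gg n^{1/3}$. We prove a matching converse under the planted clique hypothesis, in the blockmodel with a vanishing fraction of unaffiliated nodes. For $K\ll n^{1/3}$, no polynomial-time algorithm estimates $K$ or $p-q$ within any constant factor. For $n^{1/3}\ll K\le n^{1/2-\epsilon}$, our estimator of $p$ has the smallest local minimax mean squared error of any polynomial-time estimator, including the leading constant. If the cluster sizes or densities may vary by constant factors, the barrier returns to $n^{1/2}$.

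The converses follow from a Cram\'er--Rao inequality for polynomial-time statistics, in which the Fisher information is replaced by a sum over the cumulants of small subgraphs.
\end{abstract}

\section{Introduction}

This paper studies the following task: given one graph drawn from a stochastic blockmodel, estimate the cluster size $K$, the in-cluster density $p$ and the cross-cluster density $q$. The task arises in the work of Chen, Sanghavi and Xu~\cite{CSX}. Their convex clustering program takes a resolution $t$ as input, and their guarantee requires
\begin{equation}\label{eq:t}
\tfrac14p+\tfrac34q\le t\le\tfrac34p+\tfrac14q .
\end{equation}
We call such a $t$ \emph{valid}. They obtain $K,p,q$ and a valid $t$ from the eigenvalues of the graph~\cite[Thm.~3]{CSX}, under the same condition as their recovery theorem. For constant densities the condition is $K=\Omega(\sqrt n)$.

For recovery, they point to the planted clique problem as the reason why $\sqrt n$ should be necessary. This reasoning does not settle the estimation problem, for three reasons.
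\begin{itemize}
\item \textbf{Many clusters:} about $n/K$ clusters share the same parameters. Their combined effect may be visible when no single cluster is.
\item \textbf{Confounding:} a few large, faint clusters can imitate many small, dense ones. A converse must therefore compare two planted models, each of which may be easy to tell from an Erd\H{o}s--R\'enyi graph.
\item \textbf{Disjointness:} the clusters are not planted independently. A reduction cannot simply add them one at a time to a graph whose other clusters are hidden.
\end{itemize}

\subsection{Our Contributions}

We show that the threshold for estimation is $K\asymp n^{1/3}$. Write $\theta=p-q$ and $z=\theta^2/(q(1-q))$. For $n^{1/3}\ll K\ll\sqrt n$, our algorithm returns a valid $t$, a consistent estimate of $K$, and an estimate of $p$ with mean squared error $(1+o(1))\mathcal V$, where
\begin{equation}\label{eq:V}
\mathcal V=\frac{32\,\theta^2}{z^4(1+2z+3z^2)}\cdot\frac{n^2}{K^6}.
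\end{equation}
Our main result is the converse. Under the planted clique hypothesis, no polynomial-time algorithm finds a valid $t$ when $K=o(n^{1/3})$, and none improves the constant in~\eqref{eq:V} when $n^{1/3}\ll K\le n^{1/2-\epsilon}$. The hypothesis only concerns cliques of size $n^{1/2-\Omega(1)}$, yet the threshold we obtain has no logarithmic or $n^{o(1)}$ slack. We also show that the improvement from $n^{1/2}$ to $n^{1/3}$ is lost under the heterogeneity allowed by the generalized blockmodel of~\cite{CSX}.

Our converses use independent random labels and $n^\epsilon K^2=o(n)$ unaffiliated nodes. The algorithm works both in that model and in the standard one, which has exactly equal clusters and no unaffiliated nodes. We do not obtain a reduction for the standard model itself. Throughout, the densities are bounded away from $0$ and $1$.

Section~\ref{sec:alg} gives the algorithm, Section~\ref{sec:model} the model, and Section~\ref{sec:main} the results. Sections~\ref{sec:pf1}--\ref{sec:pf4} contain the proofs, and Section~\ref{sec:conc} concludes.

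\subsection{Related Work}

\subsubsection{Estimation and testing in blockmodels}
Subgraph counts have long been used to estimate blockmodels with a bounded number of clusters~\cite{BCL,MNS}. Signed triangles and quadrilaterals are standard test statistics~\cite{BDER,JKL}. When there are many clusters, detecting their presence is much easier than recovering them~\cite{CMSW}.

Earlier lower bounds for telling two blockmodels apart mostly concern low-degree polynomials. Rush, Skerman, Wein and Yang~\cite{RSWY} show that counting a bounded number of communities is as hard as finding them, and ask whether such results follow from planted clique; sharp thresholds appear in~\cite{SGSW}. The closest work is that of Kothari, Vempala, Wein and Xu~\cite{KVWX}. They determine the low-degree threshold for counting disjoint cliques when the densities are known, in which case the edge count is optimal. They also meet the exponent $1/3$ in a low-degree bound for refuting colorability, where they cancel the signed triangle count and are stopped by four-cycles. The same mechanism explains our exponent. Table~\ref{tab} summarizes the comparison.

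\begin{table}[h]
\caption{Comparison with the Literature}\label{tab}
\centering
\begin{tabular}{llll}
\hline
Paper & Task & Threshold & Converse\\
\hline
\cite{CSX} & estimate $K,p,q,t$ & $K=\Omega(\sqrt n)$ suffices & none\\
\cite{RSWY,SGSW} & count $O(1)$ communities & that of recovery & low degree\\
\cite{KVWX} & $r$ versus $r+\ell$ cliques, densities known & $r^2=\ell n^{1+o(1)}$ & low degree\\
This paper & estimate $K,p,q,t$ & $K\asymp n^{1/3}$, with exact risk & planted clique\\
This paper & estimate $r$ or $t$, heterogeneous clusters & hard for $K\le n^{1/2-\epsilon}$ & planted clique\\
\hline
\end{tabular}
\end{table}

\subsubsection{Reductions from planted clique}
It is observed in~\cite{KVWX} that revealing all clusters but one leaves a planted clique instance on the unaffiliated nodes, so that recovery is hard. Hirahara and Shimizu~\cite{HS23,HS24} amplify the hardness of planted clique. Building on this, Nagda and Raghavendra~\cite{NR} prove that efficient tests for one planted clique do no better than constant-degree polynomials. Lemmas~\ref{lem:boost} and~\ref{lem:one} below are versions of these two results, which we prove in the form we need.

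The new step is the passage from one cluster to polynomially many disjoint clusters. Revealing the other clusters is too generous for this purpose, because the remaining edges then give away $p$ and $q$. We reveal them only inside an expansion of Kirkwood--Salsburg type~\cite{Ruelle}, and then remove the conditioning exactly. What remains are cumulants, which play a similar role in the low-degree bounds of~\cite{SW,RSWY}.

\section{Algorithm}\label{sec:alg}

Let $H_3,H_4,H_5,H_6$ be the triangle, the four-cycle, the four-clique minus an edge, and the four-clique. Thus $H_e$ has $e$ edges. Let $A=(a_{ij})$ be the adjacency matrix and $\hat q$ its edge density. Define the signed counts
\[
S_e=\sum_{\varphi:V(H_e)\hookrightarrow[n]}\ \prod_{ij\in H_e}\big(a_{\varphi(i)\varphi(j)}-\hat q\big).
\]
If $n_1$ nodes lie in clusters of size $K$, then $S_3\approx\theta^3n_1K^2$, and $S_e\approx\theta^en_1K^3$ for $e=4,5,6$. Eliminating $K$ gives three estimates of $\theta$. Algorithm~\ref{alg} averages them with inverse-variance weights.

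\begin{algorithm}[h]
\caption{Estimation from Signed Counts}\label{alg}
Input: $A$ and $n_1$. (In the standard blockmodel $n_1=n$.)
\begin{enumerate}
\item Compute $\hat q$ and $S_3,\dots,S_6$. If some $S_e\le0$, set $\hat\theta=0$, output $\hat p=\hat t=\hat q$ and $\hat K=1$, and stop.
\item For $e=4,5,6$ set $\hat\theta_e=\min\{1,(\sqrt{n_1}\,S_e/S_3^{3/2})^{2/(2e-9)}\}$.
\item Set $\hat z=\hat\theta_4^2/(\hat q(1-\hat q))$ and $\hat\theta=(\hat\theta_4+2\hat z\hat\theta_5+3\hat z^2\hat\theta_6)/(1+2\hat z+3\hat z^2)$.
\item Output $\hat q$, $\ \hat p=\hat q+\hat\theta$, $\ \hat t=\hat q+\hat\theta/2$ and $\hat K=(S_3/(n_1\hat\theta^3))^{1/2}$.
\end{enumerate}
\end{algorithm}

\subsection{Remarks about the Algorithm}
The running time is $O(n^4)$. A signed count on $v$ vertices has mean of order $nK^{v-1}$ and noise of order $n^{v/2}$. Triangles therefore become visible at $K=n^{1/4}$, but they reveal only the product $\theta^3K^2$. Separating $\theta$ from $K$ takes a second equation, and counts on four vertices supply one at $K=n^{1/3}$.

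\section{The Blockmodel with Unaffiliated Nodes}\label{sec:model}

\begin{defn}\label{def:model}
A \emph{model} consists of weights $w_0,\dots,w_r\ge0$ with sum $1$, and densities $q$ and $p_1,\dots,p_r\ge q$. Each node $i$ independently receives a label $\sigma_i$, equal to $a$ with probability $w_a$. Nodes with label $0$ are \emph{unaffiliated}. Given the labels, edges appear independently, with probability $P_{ij}=p_a$ if $\sigma_i=\sigma_j=a\ne0$ and $P_{ij}=q$ otherwise.

Put $\bar w=\max\{1/n,w_1,\dots,w_r\}$. The model is \emph{$\epsilon$-admissible} if all its densities lie in $[\epsilon,1-\epsilon]$ and
\begin{equation}\label{eq:adm}
nw_0\ge n^\epsilon(n\bar w)^2 .
\end{equation}
\end{defn}

Given the labels, this is an instance of the generalized blockmodel of~\cite{CSX}, with no adversary. Condition~\eqref{eq:adm} says that each cluster is small enough to hide among the unaffiliated nodes.

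\subsection{Special Cases}
The \emph{balanced model} $\mathcal B(r,p,q,u)$ has $w_0=u$, $w_a=(1-u)/r$ and $p_a=p$. For this model we write $n_1=(1-u)n$ and $K=n_1/r$, and $u$ is known to the estimator. The \emph{standard model} has $r=n/K$ clusters of size exactly $K$, densities $p$ and $q$, and $n_1=n$.

\subsection{The Hardness Assumption}
Let $G(m,\gamma,k)$ denote the random graph $G(m,\gamma)$ with a clique added on $k$ uniformly chosen nodes.

\begin{hyp}
Fix $\gamma\in(0,1/2]$ and $\epsilon>0$. There is no infinite sequence of sizes $m$, with $k=k(m)\le m^{1/2-\epsilon}$, along which polynomial-size circuits distinguish $G(m,\gamma)$ from $G(m,\gamma,k)$ with both error probabilities tending to $0$.
\end{hyp}

This is the usual hypothesis (see, e.g.,~\cite{BBH}), stated for circuits. For models with all $p_a\le2q$ we only use $\gamma=1/2$.

A function $f$ from graphs on $[n]$ to $[-1,1]$ is \emph{efficient} if it is the mean output of a randomized polynomial-size circuit with outputs in $[-1,1]$. We allow coins of arbitrary bias, since fair coins simulate them with exponentially small error. Two sequences of models are \emph{indistinguishable} if, for every efficient $f$, the two means of $f$ differ by $o(1)$.

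\section{Main Results: Limits of Efficient Estimation}\label{sec:main}

\subsection{An Information Inequality}
For a set $\alpha$ of node pairs, let $V(\alpha)$ be the set of nodes it covers, and let $v(\alpha)=|V(\alpha)|$. Let $\kappa_\alpha$ be the joint cumulant of the entries $(a_e)_{e\in\alpha}$. Let $\Delta^ef$ be the value of $f$ with the edge $e$ present minus its value with $e$ absent, and let $\Delta^\alpha=\prod_{e\in\alpha}\Delta^e$.

A \emph{path} is a continuous, piecewise $C^1$ family of models, indexed by $\tau$, with $|\dot q|+\max_a|\dot p_a|+\sum_a|\dot w_a|\le n$.

\begin{thm}\label{thm:CR}
Assume the planted clique hypothesis. For all $\epsilon,C>0$ and every sufficiently large constant $d$, the following holds for every efficient $f$ and all large $n$. At each point of differentiability of a path of $\epsilon$-admissible models,
\begin{equation}\label{eq:deriv}
\Big|\frac{d}{d\tau}\E f-\sum_{2\le v(\alpha)\le d}\dot\kappa_\alpha\,\E\Delta^\alpha f\Big|\le n^{-C}.
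\end{equation}
Consequently,
\begin{equation}\label{eq:CR}
\Big|\frac{d}{d\tau}\E f\Big|\le(1+o(1))\sqrt{\mathcal I\cdot\Var f}+n^{-C},
\qquad
\mathcal I:=\sum_{2\le v(\alpha)\le d}\frac{\dot\kappa_\alpha^2}{(q(1-q))^{|\alpha|}} .
\end{equation}
The bounds are uniform over paths, and over circuits of any given polynomial size.
\end{thm}

Inequality~\eqref{eq:CR} is the Cram\'er--Rao inequality with $\mathcal I$ in place of the Fisher information. It reduces a hardness proof to finding a path along which the small cumulants barely move.

\subsection{Main Theorems}
We first state the guarantee for Algorithm~\ref{alg}, which is unconditional.

\begin{thm}\label{thm:upper}
Let $(p,q)$ range over a compact subset of $\{0<q<p<1\}$, and let $n^{1/3}\ll K\ll\sqrt n$. In the standard model, and in the balanced model with $u=o(1)$, Algorithm~\ref{alg} satisfies
\[
\E(\hat p-p)^2=(1+o(1))\,\mathcal V .
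\]
Moreover $\hat q-q\to0$ and $\hat K/K\to1$ in probability, and $\hat t$ is valid with probability $1-o(1)$.
\end{thm}

Neither the range nor the error can be improved.

\begin{thm}\label{thm:lower}
Assume the planted clique hypothesis. Fix $\epsilon>0$ and $0<q<p<1$. Consider $\mathcal B(r,p,q,u)$ with $K\ge1$ and
\begin{equation}\label{eq:u}
n^\epsilon K^2\le un=o(K\sqrt n).
\end{equation}
\begin{enumerate}
\item[(a)] Let $K=o(n^{1/3})$ and let $L>1$ be a constant. There are $p',q'$ with $q'=q+o(1)$ and $p'-q'=L^{-2/3}(p-q)+o(1)$ such that $\mathcal B(r,p,q,u)$ and $\mathcal B(\lceil r/L\rceil,p',q',u)$ are indistinguishable.
\item[(b)] Let $K\gg n^{1/3}$. Let $\mathcal N$ be the set of models $\mathcal B(r',p',q',u)$ for which $|r'/r-1|$, $|p'-p|$ and $|q'-q|$ are at most $(n/K^3)^{1/2}$. Every randomized polynomial-time estimator $\tilde p$ satisfies
\[
\sup_{\mathcal N}\E(\tilde p-p')^2\ge(1-o(1))\,\mathcal V .
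\]
\end{enumerate}
\end{thm}

We add some remarks on these results.
\begin{itemize}
\item Condition~\eqref{eq:u} holds with $un=n^\epsilon K^2$ for every $K\le n^{1/2-2\epsilon}$. At the threshold this is $n^{2/3+\epsilon}$ unaffiliated nodes.
\item Part (a) rules out estimating $K$ or $p-q$ within any constant factor. With $L=8$, the two intervals~\eqref{eq:t} are a constant distance apart. So any efficient choice of $t$ is invalid with probability at least $1/2-o(1)$ in one of the two models.
\item Theorem~\ref{thm:upper} holds uniformly on $\mathcal N$. Hence $\mathcal V$ is asymptotically the local minimax risk of polynomial-time estimation.
\item The obstruction is computational. If $2\log^2n\le K=o(n)$, then Hoeffding's inequality and a union bound show that, with high probability, the largest edge density of a set of $\lceil\log^2n\rceil$ nodes is $p+o(1)$. Exhaustive search therefore finds a valid $t$.
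\end{itemize}

\subsection{Consequences for Heterogeneous Clusters}
In~\cite{CSX} it is noted that nested clusters make the choice of $t$ ambiguous. The next theorem gives a second obstruction, which involves no nesting and lasts up to the recovery exponent $1/2$.

\begin{thm}\label{thm:het}
Assume the planted clique hypothesis. Fix $\epsilon>0$, $q\in(0,1)$ and an integer $\Lambda\ge1$, and let $n^\epsilon\le K\le n^{1/2-\epsilon}$. In each case below there are two indistinguishable models with cross-cluster density $q$, with $w_0=n^{\epsilon-1}K^2$, and with every cluster of expected size $\Theta(K)$.
\begin{enumerate}
\item[(a)] All clusters in both models have the same prescribed density $p\in(q,1)$. One model has $\Lambda+1$ times as many clusters as the other.
\item[(b)] All clusters in both models have the same weight. In each model, a fraction $\Lambda/(\Lambda+1)$ of the clusters have density $p=\min_ap_a$. The two values of $p-q$ are constants with ratio $4$, so no $t$ is valid for both.
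\end{enumerate}
\end{thm}

\section{Proof of Theorem~\ref{thm:CR}}\label{sec:pf1}

The proof has four steps. The first two treat a single cluster. The third expresses the effect of fixing a few labels through small subgraphs. The fourth removes the conditioning.

We work in the commutative algebra generated by variables $\xi_e$, one for each node pair, subject to $\xi_e^2=0$. Write $\xi^\alpha=\prod_{e\in\alpha}\xi_e$ and $Z(P)=\prod_e(1+P_e\xi_e)$. Let $F$ be the multilinear extension of $f$. Let $\langle\cdot\rangle_f$ be the linear functional that sends $\xi^\alpha$ to the coefficient of $\prod_{e\in\alpha}a_e$ in $F$. Then
\[
\langle\xi^\alpha Z(P)\rangle_f=\partial^\alpha F(P)=\E[\Delta^\alpha f\mid P].
\]
Put $M=\E Z(P)$. This is the multilinear moment generating function of $A$. It has constant term $1$, so it is invertible, and
\begin{equation}\label{eq:M}
\langle\xi^\alpha M\rangle_f=\E\Delta^\alpha f,\qquad\log M=\sum_{\alpha\neq\emptyset}\kappa_\alpha\xi^\alpha .
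\end{equation}
For a labeling $s$ of a node set $J$, let $M^{J,s}$ be the mean of $Z(P)$ when the labels on $J$ are fixed to $s$. Let $M_J=M^{J,0}$ be the case in which all of $J$ is unaffiliated.

Let $\|Q\|$ be the supremum of $|\langle Q\rangle_f|$ over efficient $f$ with circuits of size at most $n^B$. Each bound below holds for every fixed $B$ once $n$ is large, uniformly in the model, and no truncation order depends on $B$. Since $\langle\xi^\alpha Q\rangle_f=\langle Q\rangle_{\Delta^\alpha f}$, multiplying $Q$ by $\xi^\alpha$ with $|\alpha|=O(1)$ changes such a bound by a factor of at most $2^{|\alpha|}$. We assume $\epsilon<1/4$.

\subsection{Step 1: Rare Acceptance Is Enough}
The following lemma uses the embedding reduction of~\cite{HS23,HS24}.

\begin{lem}\label{lem:boost}
Assume the planted clique hypothesis, and fix $\gamma,\epsilon,C$. For large $m$ and $k\le m^{1/2-\epsilon}$, no randomized polynomial-size circuit accepts $G(m,\gamma,k)$ with probability $b\ge m^{-C}$ while accepting $G(m,\gamma)$ with probability at most $b/m$.
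\end{lem}

\begin{proof}
Suppose such circuits exist for infinitely many $m$. Permuting the input at random, we may assume that the acceptance probability $g(G)$ is invariant under relabeling. Let $m'=\lceil m^{1-\epsilon}\rceil$, so that $k\le(m')^{1/2-\epsilon/2}$. For a graph $H$ on $m'$ nodes, let $g'(H)$ be the mean of $g$ when $H$ is extended to $m$ nodes by independent Bernoulli$(\gamma)$ edges. For $H\sim G(m',\gamma)$, Markov's inequality gives $\Pr[g'(H)\ge b/4]\le4/m$.

In the planted case, fix the clique to be $[k]$. Let $\mu$ be the product law of the other pairs, and let $\nu$ have density $g/b$ with respect to $\mu$. Then $D(\nu\|\mu)\le C\log m$. For any set $T$ of coordinates, the chain rule and convexity bound $D(\nu_T\|\mu_T)$ by the sum of those terms in the chain rule for $D(\nu\|\mu)$ that are indexed by $T$.

Take $T$ to be the non-clique pairs inside a random $m'$-set containing $[k]$. Each coordinate lies in $T$ with probability at most $m'/m$, so $\E D(\nu_T\|\mu_T)\le(m'/m)\,C\log m\to0$. The density of $\nu_T$ is $g'/b$. By Pinsker's inequality, $g'(H)/b\to1$ in probability for $H\sim G(m',\gamma,k)$.

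We can estimate $g'(H)$ within $b/8$ from polynomially many samples. Comparing the estimate with $b/2$ contradicts the hypothesis.
\end{proof}

\subsection{Step 2: One Hidden Cluster}
The next lemma adapts the vertex-resampling argument of~\cite{NR} to a cluster with a few known members.

\begin{lem}\label{lem:one}
Fix $\epsilon,C,j$, and let $D$ be a sufficiently large constant. Let $I\subseteq R\subseteq[n]$ with $|I|\le j$ and $|R|\le m$, where $n^\epsilon\le m\le6n$. Let $0\le\pi\le m^{-1/2-\epsilon/3}$. Let $P^0$ be a matrix of edge probabilities that equals $q\ge\epsilon$ on the pairs inside $R$, and let $0\le\theta\le1-q$. Put $c_\beta=\theta^{|\beta|}\pi^{|V(\beta)\setminus I|}$. Then
\[
\Big\|\sum_{V(\beta)\subseteq R,\ |V(\beta)\setminus I|>D}c_\beta\,\xi^\beta Z(P^0)\Big\|\le n^{-C}.
\]
\end{lem}

\begin{proof}
Suppose that, for infinitely many $n$, some efficient $f$ gives this sum a value $\Gamma$ with $|\Gamma|>n^{-C}\ge m^{-C/\epsilon}$. Fix $\gamma\le1/2$ with $\gamma(q+\theta)\le q$; the choice $\gamma=\epsilon$ always works. Identify $R$ with a subset of $[m]$.

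For a graph $H$ on $[m]$, put $\chi_e=(H_e-\gamma)/(1-\gamma)$ and $\chi_\beta=\prod_{e\in\beta}\chi_e$. These functions are orthogonal under $G(m,\gamma)$. With a clique on $S$, the mean of $\chi_\beta$ is $\mathbf 1\{V(\beta)\subseteq S\}$. Given $H$, draw $A$ with edge probabilities $q+\theta\chi_e\in[0,1]$ inside $R$ and $P^0_e$ elsewhere. The function
\[
g(H)=\E[f(A)\mid H]=\sum_{V(\beta)\subseteq R}\theta^{|\beta|}\,\partial^\beta F(P^0)\,\chi_\beta(H)
\]
is efficient.

Let $T$ be the following averaging operator. Keep the nodes of $I$, keep each other node with probability $\delta=m^{-\epsilon/6}$, and resample from Bernoulli$(\gamma)$ every pair with an endpoint that is not kept. Then $T\chi_\beta=\delta^{|V(\beta)\setminus I|}\chi_\beta$. Write $Tg=\ell+h$, where $\ell$ collects the terms with $|V(\beta)\setminus I|\le D$. Under $G(m,\gamma)$ we have $\E\ell^2\le1$ and $\E h^2\le\delta^{2D}$.

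Let $\mathbb Q$ be the law of $G(m,\gamma)$ with a clique on a set $S$ that contains $I$ and contains each other node independently with probability $\pi/\delta\le m^{-1/2-\epsilon/6}$. Then $\E_{\mathbb Q}h=\Gamma$.

We claim that $\E_{\mathbb Q}h^2=O(1)$. The function $\ell^2$ is a combination of the $\chi_\beta$ with $|V(\beta)\setminus I|\le2D$. By Lemma~\ref{lem:hyper}, its coefficient vector has Euclidean norm $O(1)$. Hence, by Cauchy--Schwarz,
\[
\E_{\mathbb Q}\ell^2=O\Big(\sum_{i\le2D}m^i(\pi/\delta)^{2i}\Big)^{1/2}=O(1).
\]
The claim follows because $|Tg|\le1$.

The Paley--Zygmund inequality now gives $\mathbb Q[|h|\ge|\Gamma|/2]=\Omega(\Gamma^2)$. Under $G(m,\gamma)$, in contrast, $\Pr[|h|\ge|\Gamma|/4]\le16\delta^{2D}/\Gamma^2$. A polynomial-size circuit can evaluate $h$ within $|\Gamma|/8$, except with probability $2^{-m}$, by sampling $Tg$ and storing the coefficients of $\ell$. Let it accept when the result has absolute value at least $3|\Gamma|/8$.

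Under $\mathbb Q$, we have $|S|\le m^{1/2-\epsilon/12}$ except with probability $\exp(-m^{\Omega(1)})$. So for some $k\le m^{1/2-\epsilon/12}$, the acceptance probability given $|S|=k$ is $\Omega(\Gamma^2)$. A uniform $k$-set contains $I$ with probability at least $m^{-j}$. The circuit therefore accepts $G(m,\gamma,k)$ with probability $\Omega(m^{-j-2C/\epsilon})$. It accepts $G(m,\gamma)$ with probability $O(m^{2C/\epsilon-\epsilon D/3})$. For large $D$ this contradicts Lemma~\ref{lem:boost}.
\end{proof}

\subsection{Step 3: Fixing a Few Labels}
Put $X_e=P_e-q$ and $X^\beta=\prod_{e\in\beta}X_e$. Call $\beta$ \emph{rooted at $J$} if each of its connected components meets $J$. The empty set is rooted. We have the exact identity
\begin{equation}\label{eq:KS}
M^{J,s}=\sum_{\beta\text{ rooted at }J}\mu_\beta(s)\,\xi^\beta M_{J\cup V(\beta)},
\qquad\mu_\beta(s):=\E[X^\beta\mid\sigma_J=s].
\end{equation}
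To see this, write $Z(P)=Z(q)\sum_\alpha X^\alpha\xi^\alpha$, where $Z(q)=\prod_e(1+q\xi_e)$. Split $\alpha$ into the union $\beta$ of its components that meet $J$ and the remainder $\beta'$. The remainder is an arbitrary edge set avoiding $J\cup V(\beta)$, and $X^{\beta'}$ is independent of the labels there. Summing $Z(q)\,\E[X^{\beta'}]\,\xi^{\beta'}$ over $\beta'$ gives $M_{J\cup V(\beta)}$.

If $\beta$ is rooted and $X^\beta\ne0$, each node of $V(\beta)\setminus J$ must copy the nonzero label of a root in its component. Hence
\begin{equation}\label{eq:mu}
|\mu_\beta(s)|\le\bar w^{|V(\beta)\setminus J|}.
\end{equation}
The \emph{$d$-tail} of~\eqref{eq:KS} is the sum of its terms with $|V(\beta)\setminus J|>d$.

\begin{lem}\label{lem:tail}
Fix $\epsilon,C,j$, and let $d$ be a sufficiently large constant. In every $\epsilon$-admissible model, for all $|J|\le j$ and all $s$, the $d$-tail of~\eqref{eq:KS} has $\|\cdot\|\le n^{-C}$.
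\end{lem}

\begin{proof}
We use induction on the number of distinct nonzero labels in $s$, proving the statement for all $C$ and $j$ at once. If there are none, the tail is zero. Otherwise pick such a label $a$, and put $I=s^{-1}(a)$ and $\theta=p_a-q$.

Let $\mathcal R$ be the family of $\beta$ that are rooted at $I$, avoid $J\setminus I$, and have $|N|\le d$, where $N=V(\beta)\setminus I$. Let $s^\beta$ be the labeling of $J\cup N$ that is $0$ on $I\cup N$ and agrees with $s$ elsewhere. We first show that
\begin{equation}\label{eq:peel}
\Big\|M^{J,s}-\sum_{\beta\in\mathcal R}\theta^{|\beta|}w_a^{|N|}\,\xi^\beta M^{J\cup N,s^\beta}\Big\|=O(n^{-C-1}).
\end{equation}

Condition on the set $R=I\cup\{i\notin J:\sigma_i\in\{0,a\}\}$ and on the labels outside $R$. The nodes of $R\setminus I$ then join cluster $a$ independently with probability $\pi=w_a/(w_0+w_a)$. Let $P^0$ be the matrix of edge probabilities with cluster $a$ erased, and define $c_\alpha$ as in Lemma~\ref{lem:one}. Since $\pi^{|N|}\Pr[N\subseteq R]=w_a^{|N|}$, the element in~\eqref{eq:peel} is the mean of
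\begin{equation}\label{eq:cond}
Z(P^0)\Big[\sum_{V(\alpha)\subseteq R}c_\alpha\xi^\alpha-
\sum_{\beta\in\mathcal R,\ N\subseteq R}c_\beta\xi^\beta\sum_{V(\beta')\subseteq R\setminus(I\cup N)}c_{\beta'}\xi^{\beta'}\Big].
\end{equation}

Let $m=\lceil5nw_0\rceil$. By~\eqref{eq:adm} we have $m\ge n^\epsilon$, $w_a\le w_0$ and
\[
\pi\le(nw_0)^{-1/2}n^{-\epsilon/2}\le m^{-1/2-\epsilon/3}.
\]
The event $|R|>m$ has probability $\exp(-\Omega(n^\epsilon))$. It can be ignored, because~\eqref{eq:cond} always has seminorm $O(n^d)$.

When $|R|\le m$, apply Lemma~\ref{lem:one} to the sum over $\alpha$. Apply it also, with an empty root set, to each of the $O(n^d)$ sums over $\beta'$. For a large constant $D\ge d$, all these sums can then be cut off at $D$ nodes outside $I$, at a total cost of $O(n^{-C-1})$.

Each $\alpha$ has at most one decomposition as $\beta\cup\beta'$, and exactly one if $|V(\alpha)\setminus I|\le d$. So what is left of the bracket is a sum of distinct terms $\pm c_\alpha\xi^\alpha$ with $d<|V(\alpha)\setminus I|\le d+D$. By Lemma~\ref{lem:parseval}(a) and Cauchy--Schwarz, these terms contribute
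\[
O\Big(\sum_{i>d}(m\pi^2)^i\Big)^{1/2}=O(m^{-\epsilon d/3}).
\]
This proves~\eqref{eq:peel} for large $d$.

Each $s^\beta$ has fewer distinct nonzero labels than $s$. By induction, we may expand each $M^{J\cup N,s^\beta}$ by~\eqref{eq:KS} and drop its $d'$-tail, for a constant $d'\ge d$, at a total cost of $O(n^{-C-1})$.

An edge set with $\mu_\beta(s)\ne0$ splits uniquely into its components that meet $I$ and its other components, and $\mu_\beta(s)$ factors accordingly. The expression we have obtained is therefore a partial sum of~\eqref{eq:KS} for $M^{J,s}$. It contains every term with at most $d$ nodes outside $J$, and some terms with between $d+1$ and $d+d'$ such nodes. By~\eqref{eq:mu} and Lemma~\ref{lem:parseval}(c), the latter contribute $O(n^{(j-\epsilon d)/2})$. This completes the induction.
\end{proof}

\subsection{Step 4: Removing the Conditioning}
Average~\eqref{eq:KS} over $s$ and isolate the term $\beta=\emptyset$. With $\mu_\beta=\E X^\beta$, this gives
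\begin{equation}\label{eq:inv}
M_J=M-\sum_{\emptyset\ne\beta\text{ rooted at }J}\mu_\beta\,\xi^\beta M_{J\cup V(\beta)}.
\end{equation}
The bound~\eqref{eq:mu} and Lemma~\ref{lem:tail} carry over to~\eqref{eq:inv} by averaging.

Write $[Q]_d$ for the part of $Q$ made of monomials with $v(\alpha)\le d$. Let $Q=\xi^{\alpha_0}M^{I,s}$, where $V(\alpha_0)\subseteq I$ and $|I|\le2$. We claim that, for large $d$,
\begin{equation}\label{eq:key}
\big\|Q-[QM^{-1}]_d\,M\big\|=O(n^{-C-4}).
\end{equation}

Fix a large constant $d'\ge d$. Expand $Q$ by~\eqref{eq:KS} and set the $d'$-tail aside. Each remaining term has the form
\[
b\,\xi^\alpha M_{I\cup V(\alpha)},\qquad|b|\le\bar w^{|V(\alpha)\setminus I|}.
\]
Whenever such a term has $v(\alpha)\le d$, rewrite it by~\eqref{eq:inv} and again set the $d'$-tail aside. This produces $b\,\xi^\alpha M$, together with terms of the same form in which $\alpha$ is strictly larger. The process stops after at most $\binom d2+1$ rounds, and each $\alpha$ arises in $O(1)$ ways. We reach an exact identity
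\[
Q=\sum_{v(\alpha)\le d}b'_\alpha\xi^\alpha M+\sum_{d<v(\alpha)\le d+d'+2}b_\alpha\xi^\alpha M_{I\cup V(\alpha)}+(\text{tails}),
\qquad b_\alpha=O(\bar w^{|V(\alpha)\setminus I|}).
\]

By Lemma~\ref{lem:parseval}(c), the second sum has seminorm $O(n^{1-\epsilon(d-2)/2})$, which is $O(n^{-C-4})$ for large $d$. There are $O(n^d)$ tails, each with at most $d+2$ roots. By Lemma~\ref{lem:tail}, they contribute $O(n^{-C-4})$ once $d'$ is large in terms of $d$.

Every monomial in the second sum and in the tails covers more than $d$ nodes, and such monomials span an ideal. Multiplying the identity by $M^{-1}$ therefore shows that $\sum b'_\alpha\xi^\alpha=[QM^{-1}]_d$. This proves~\eqref{eq:key}.

Finally, the product rule gives
\[
\dot M=\sum_i\sum_{a\ge0}\dot w_a\,M^{\{i\},a}+\sum_{e=\{i,j\}}\sum_s w_{s_i}w_{s_j}\,\dot P_e(s)\,\xi_eM^{e,s}.
\]
This is a combination of elements $Q$ as above, with coefficients of total absolute value $O(n^3)$. Hence $\|\dot M-[\dot MM^{-1}]_dM\|\le n^{-C}$. By~\eqref{eq:M}, $\dot MM^{-1}=\sum\dot\kappa_\alpha\xi^\alpha$, and~\eqref{eq:deriv} follows. Cauchy--Schwarz and Lemma~\ref{lem:parseval}(b) then give~\eqref{eq:CR}. \qed

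\section{Proof of Theorem~\ref{thm:upper}}\label{sec:pf2}

Put $\eta=n/K^3$, so that $\eta\to0$. Since $K=o(\sqrt n)$, each of $1/K$, $n^{-1/2}$, $K/n$ and $\sqrt n/K^2$ is $o(\eta)$.

\subsection{Step 1: Cluster Sizes}
Let $N_v$ be the number of ordered $v$-tuples of distinct nodes in a common cluster, and put $\bar N_v=n_1K^{v-1}$. In the standard model, $N_v=(1+O(1/K))\bar N_v$.

In the balanced model, $\E N_v=(1+O(1/n))\bar N_v$. Two tuples that share $j\ge1$ nodes are both counted with probability at most $(K/n)^{2v-j-1}$. Hence $\Var N_v=O(nK^{2v-2})$. In both models, therefore, $\|N_v/\bar N_v-1\|_{L^2}=o(\eta)$.

By the Chernoff and Hoeffding bounds, all clusters have size at most $2K$ and $|\hat q-q|\le4K/n$, except with probability $e^{-\Omega(K)}$. The counts are polynomially bounded, so the exceptional event is negligible in what follows.

\subsection{Step 2: The Signed Counts}
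Let $H=H_e$ have $v$ vertices. Put $W=A-P$ and $U_e=\sum_\varphi\prod_{ij\in H}W_{\varphi(i)\varphi(j)}$. We show that
\begin{equation}\label{eq:S}
\|S_e-\theta^eN_v-U_e\|_{L^2}=o(n^{v/2}).
\end{equation}
Condition on the labels, and write $a_{ij}-\hat q=W_{ij}+X_{ij}+\delta$, where $X=P-q$ and $\delta=q-\hat q$. Expanding the product splits the edges of $H$ into three sets $H_W,H_X,H_\delta$. The terms with $H_X=H$ and $H_W=H$ are $\theta^eN_v$ and $U_e$. The other terms fall into two cases.

\emph{Case $H_W=\emptyset$.} Suppose $(V(H),H_X)$ has $c$ components. Then $O(n^cK^{v-c})$ maps $\varphi$ contribute. Since $H$ is $2$-edge-connected and $H_\delta\ne\emptyset$, we have $|H_\delta|\ge c$. So the term is $O(K^v)=o(n^{v/2})$.

\emph{Case $\emptyset\ne H_W\ne H$.} Suppose $H_W$ covers $v'$ vertices, and $c$ components of $(V(H),H_X)$ avoid them. Each placement of the $v'$ vertices has $O(n^cK^{v-v'-c})$ contributing extensions. Since $H$ is connected, $|H_\delta|\ge c$. Products of entries of $W$ over distinct edge sets are orthogonal. So the term has $L^2$ norm $O(n^{v'/2}K^{v-v'})$, which is $o(n^{v/2})$ if $v'<v$. If $v'=v$, there is an edge in $H_X$ or in $H_\delta$. The former reduces the number of placements by a factor $O(K/n)$, and the latter multiplies the term by $O(K/n)$. This proves~\eqref{eq:S}.

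The variables $U_e$ are centered and uncorrelated. Only an $O(K/n)$ fraction of the maps $\varphi$ use an in-cluster pair, so
\[
\E U_e^2=(1+o(1))\,|\Aut H_e|\,n^v(q(1-q))^e .
\]
Lemma~\ref{lem:hyper} also gives $\|U_e\|_{L^4}=O(n^{v/2})$.

\subsection{Step 3: Linearization}
Write $S_e=\theta^e\bar N_v(1+h_e)$ and $h=(h_3,h_4,h_5,h_6,\hat q-q)$. Let $h'$ have coordinates $h'_e=U_e/(\theta^e\bar N_4)$ for $e=4,5,6$, and zero elsewhere. By Steps 1 and 2, $\|h'\|_{L^4}=O(\eta)$ and $\|h-h'\|_{L^2}=o(\eta)$.

We have $\sqrt{n_1}\,S_e/S_3^{3/2}=\theta^{e-9/2}(1+h_e)(1+h_3)^{-3/2}$. So $\hat\theta$ is a bounded function of $h$ that is smooth near $0$. It differs from its linearization by
\[
O(\min\{|h|,|h|^2\})=O(|h'|^2+|h-h'|),
\]
which is $o(\eta)$ in $L^2$. Therefore, up to $o(\eta)$ in $L^2$,
\[
\hat p-p=\theta\cdot\frac{(-2h_4')+2z\,(2h_5')+3z^2\,(\tfrac23h_6')}{1+2z+3z^2}.
\]
The automorphism groups of $H_4,H_5,H_6$ have orders $8,4,24$. So the three variables in parentheses have variances asymptotic to $32\eta^2z^{-4}$ times $1$, $1/(2z)$ and $1/(3z^2)$. They are uncorrelated, which gives~\eqref{eq:V}. The remaining claims follow from $h\to0$ in probability. \qed

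\section{Proof of Theorem~\ref{thm:lower}}\label{sec:pf3}

\subsection{Step 1: A Path of Models}
We change the number of clusters while holding the edge and triangle cumulants fixed. For real $\rho\in[r/L,2r]$, with fractional part $\{\rho\}$, put
\[
y_k=\lfloor\rho\rfloor+\{\rho\}^k,\qquad w=(1-u)\,y_3/y_2^2 .
\]
(In part (b), take $L=2$.) Use $\lfloor\rho\rfloor$ clusters of weight $w$ and one of weight $\{\rho\}w$. The power sums of the cluster weights are $s_k=w^ky_k$, and $w$ is chosen so that $s_2^2=(1-u)s_3$. We have $w_0=u+O(1/r)\ge u/2$. When $\rho$ is an integer, $w_0=u$ and the weights are those of a balanced model.

Let the cross-cluster density be $q(\rho)$, and let every cluster have density $q(\rho)+\theta(\rho)$. The cumulants of an edge, a two-edge path and a triangle are, respectively,
\[
q(\rho)+\theta(\rho)s_2,\qquad
\theta(\rho)^2(s_3-s_2^2)=u\,\theta(\rho)^2s_3,\qquad
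\theta(\rho)^3(s_3-3s_2s_3+2s_2^3)=\theta(\rho)^3s_3\big(1-(1+2u)s_2\big).
\]
Define $\theta(\rho)$ and $q(\rho)$ by requiring the first and third of these to be constant, with $\theta(r)=\theta$ and $q(r)=q$. Then
\begin{equation}\label{eq:path}
\theta(\rho)=\theta\,(\rho/r)^{2/3}(1+O(1/r)),\qquad q(\rho)=q+O(1/r).
\end{equation}
We only use $\rho\le(1+o(1))r$. By~\eqref{eq:u}, these models are $\epsilon'$-admissible for a constant $\epsilon'>0$.

Take $\tau=\log\rho$. The logarithms of $w$, $s_k$ and $\theta(\rho)$ have bounded derivatives, and $|\dot q|+\sum_a|\dot w_a|=O(1)$. By Lemma~\ref{lem:cum}, $\dot\kappa_\alpha=O((K/n)^{v(\alpha)-1})$ for connected $\alpha$, and $\kappa_\alpha=0$ for disconnected $\alpha$. The contributions to $\mathcal I$ are as follows.
\begin{itemize}
\item Edges and triangles contribute $0$.
\item Two-edge paths contribute $O(u^2K^4/n)$, which is $o(K^6/n^2)$ by~\eqref{eq:u}.
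\item Graphs on four nodes contribute $O(K^6/n^2)$.
\item Larger graphs contribute $O(K^8/n^3)=o(K^6/n^2)$.
\end{itemize}

\subsection{Step 2: Below the Threshold}
If $K=o(n^{1/3})$, then $\mathcal I=o(1)$ along the path. Integrating~\eqref{eq:CR} from $\rho=\lceil r/L\rceil$ to $\rho=r$ shows that the endpoints are indistinguishable. Together with~\eqref{eq:path}, this proves part (a).

\subsection{Step 3: The Exact Constant}
Now let $\eta=n/K^3\to0$. Fix $B\ge1$, and reparametrize the path by $\rho=r(1+\eta h)$ with $|h|\le B$. In this parametrization $\mathcal I=O(1)$, and all but $o(1)$ of it comes from graphs on four nodes.

Call $h$ a \emph{grid point} if $\rho$ is an integer. The grid has spacing $O(K^4/n^2)=o(1)$, and its models lie in $\mathcal N$ for large $n$. By~\eqref{eq:path}, the in-cluster density at $h$ is $p+\frac23\theta\eta\,(h+o(1))$.

Let $f$ be the mean, over the coins of the estimator, of $(\tilde p-p)/(\frac23\theta\eta)$ clipped to $[-B,B]$. Then $f/B$ and $f^2/B^2$ are efficient. Clipping and averaging do not increase the squared error in estimating $h$.

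Let $H$ range over the connected graphs on four vertices. Let $e$ be the number of edges of $H$, let $n_H\sim n^4/|\Aut H|$ be its number of copies on $[n]$, and let $\kappa_H$ be their common cumulant. With $\omega=q(1-q)$, put
\[
g_H(h)=\Big(\frac{n_H}{\omega^e}\Big)^{1/2}\big(\kappa_H(h)-\kappa_H(0)\big),\qquad
b_H(h)=\Big(\frac{\omega^e}{n_H}\Big)^{1/2}\sum_{\alpha\cong H}\E_h\Delta^\alpha f .
\]
Write $\phi(h)=\E_hf$ and $\psi(h)=\Var_hf$. By~\eqref{eq:deriv} with $C=5$, and by Lemma~\ref{lem:parseval}(b),
\begin{equation}\label{eq:local}
\phi'=\sum_Hg_H'\,b_H+o(1),\qquad\sum_Hb_H^2\le\psi+o(1).
\end{equation}
The derivatives $g_H'$ are bounded, but they oscillate between grid points. We remove the oscillation by passing to a limit.

\emph{The limit of $g_H$.} At grid points, $s_k=(1-u)w^{k-1}$. So by Lemma~\ref{lem:cum}, $\kappa_H=\theta(\rho)^ew^3\Phi_H(u,w)$ for a polynomial $\Phi_H$ that depends only on $H$.

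If $H$ is one of $H_4,H_5,H_6$, it is $2$-connected, and $\Phi_H=1-u+O(w)$. Since $w=o(\eta)$, we get $\kappa_H(h)/\kappa_H(0)=1+(\frac23e-3)\eta h+o(\eta)$.

Every other $H$ has a leaf. When $u=0$ and $1/w$ is an integer, the variable $X_{ij}$ of the pendant edge is independent of those of the other edges, so the cumulant vanishes. Hence $u$ divides $\Phi_H$, and $\kappa_H(h)-\kappa_H(0)=O(uw^3\eta)$.

It follows that $g_H(h)\to c_Hh$ uniformly. Here $c_H=(\frac23e-3)(z^e/|\Aut H|)^{1/2}$ for $H=H_4,H_5,H_6$, and $c_H=0$ otherwise. Thus
\[
c^2:=\sum_Hc_H^2=\frac49\cdot\frac{z^4(1+2z+3z^2)}{32}.
\]

\emph{Compactness.} By~\eqref{eq:CR}, the functions $\phi$ and $\psi$ are Lipschitz, uniformly in $n$. So is $b_H$. Indeed, applying~\eqref{eq:deriv} to each $\Delta^\alpha f$ gives
\[
b_H'=\Big(\frac{\omega^e}{n_H}\Big)^{1/2}\sum_{\alpha\cong H}\ \sum_{\beta\cap\alpha=\emptyset,\ 2\le v(\beta)\le d}\kappa_\beta'\,\E_h\Delta^{\alpha\cup\beta}f+o(1).
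\]
Each union $\alpha\cup\beta$ occurs $O(1)$ times, and $\sum_{\alpha,\beta}(\kappa'_\beta)^2=O(n_H)$. Cauchy--Schwarz and Lemma~\ref{lem:parseval}(b) give $b_H'=O(1)$.

So every subsequence has a further subsequence along which $\phi$, $\psi$ and all $b_H$ converge uniformly. We keep the same names for the limits. Since $g_H'$ is bounded and converges weakly to $c_H$, the integrated form of~\eqref{eq:local} gives $\phi'=\sum c_Hb_H$. Therefore $|\phi'|\le c\sqrt\psi$.

\emph{The risk.} We finish as in the van Trees inequality~\cite{GL}. Let $\lambda(h)=B^{-1}\cos^2(\pi h/2B)$, a probability density on $[-B,B]$ with $\int(\lambda')^2/\lambda=\pi^2/B^2$. Integration by parts and Cauchy--Schwarz give
\[
1=\int\phi'\lambda+\int(\phi-h)\lambda'
\le\Big(\int\big(\psi+(\phi-h)^2\big)\lambda\Big)^{1/2}\Big(c^2+\frac{\pi^2}{B^2}\Big)^{1/2}.
\]
The grid becomes dense, so the maximum of $\E_h(f-h)^2$ over grid points is at least $(c^2+\pi^2/B^2)^{-1}-o(1)$. Undoing the scaling and letting $B\to\infty$, we obtain
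\[
\sup_{\mathcal N}\E(\tilde p-p')^2\ge(1-o(1))\,\frac{4\theta^2\eta^2}{9c^2}=(1-o(1))\,\mathcal V .
\]
This proves part (b). \qed

\begin{rem}
For constant-degree polynomials $f$, an analogue of part (a) holds unconditionally with $u=0$. Choose $p',q'$ to match the edge and triangle cumulants. The two-edge path cumulants vanish in both models, so the cumulant differences of bounded order have Euclidean norm $O(K^3/n)=o(1)$. The generating functions satisfy $M'=M\exp(\sum(\kappa'_\alpha-\kappa_\alpha)\xi^\alpha)$, where primes refer to the second model. By~\eqref{eq:M} and Lemma~\ref{lem:parseval}(b), the two means of $f$ differ by $o(\sqrt{\Var f})$.
\end{rem}

\section{Proof of Theorem~\ref{thm:het}}\label{sec:pf4}

Fix an integer $L>4/\epsilon^2$ and distinct numbers $y_1(0),\dots,y_L(0)\in(0,1-q)$. The matrix $(ky_j^{k-1})_{k,j\le L}$ is invertible. By the implicit function theorem, there are a constant $\tau_0>0$ and smooth functions $y_j:[0,\tau_0]\to(\tau_0,1-q)$ such that
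\[
\sum_{j=1}^Ly_j(\tau)^k+\Lambda L\,\tau^k\quad\text{is constant in $\tau$, for each }k=1,\dots,L.
\]
Form a list from $y_1(\tau),\dots,y_L(\tau)$ and $\Lambda L$ copies of $\tau$, and repeat this list $\lceil n/K\rceil$ times. Each entry indexes one cluster. Set $w_0=n^{\epsilon-1}K^2=o(1)$.

For (a), give every cluster density $p$ and a weight proportional to its entry. The normalizing factor does not depend on $\tau$. Let $\tau$ run from $0$ to $\tau_0$. The number of clusters of positive weight is multiplied by $\Lambda+1$.

For (b), give the clusters equal weights, and let $p_a-q$ be the entry of cluster $a$. Let $\tau$ run from $\tau_0/4$ to $\tau_0$. Then $\min_ap_a-q=\tau$.

Both paths are $\epsilon'$-admissible for some constant $\epsilon'>0$. For connected $\beta$, the moment $\mu_\beta=\sum_a(p_a-q)^{|\beta|}w_a^{v(\beta)}$ is constant along either path whenever $v(\beta)\le\sqrt L$. By Lemma~\ref{lem:cum}, $\dot\kappa_\alpha=0$ for $v(\alpha)\le\sqrt L$, and $\dot\kappa_\alpha=O((K/n)^{v(\alpha)-1})$ in general. Hence
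\[
\mathcal I=O\big(n^2(K^2/n)^{\sqrt L}\big)=O\big(n^{2-2\epsilon\sqrt L}\big)=o(1).
\]
Integrating~\eqref{eq:CR} completes the proof. \qed

\section{Conclusion}\label{sec:conc}

The requirement $K=\Omega(\sqrt n)$ in~\cite{CSX} for estimating a dense blockmodel can be lowered to $K\gg n^{1/3}$. Under the planted clique hypothesis, and with $o(n)$ unaffiliated nodes, it can be lowered no further, and four signed subgraph counts attain the best polynomial-time risk. Under constant-factor heterogeneity, the exponent $1/2$ cannot be lowered at all.

Two questions remain open. One is to remove the unaffiliated nodes from the reduction, an obstacle also met in~\cite{KVWX}. The other is to extend Theorem~\ref{thm:CR} to sparse graphs, and to clusters larger than $\sqrt n$ with a vanishing density gap.

\appendix[Technical Lemmas]

\begin{lem}\label{lem:parseval}
Let $D$ be a constant, and let all edge probabilities lie in $[\epsilon,1-\epsilon]$.
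\begin{enumerate}
\item[(a)] If $|f|\le1$, then $\sum_{|\alpha|\le D}(\partial^\alpha F(P))^2=O(1)$ for every $P$.
\item[(b)] If $\bar w=o(1)$, then $\sum_{0<|\alpha|\le D}(q(1-q))^{|\alpha|}(\E\Delta^\alpha f)^2\le(1+o(1))\Var f$ for every $f$.
\item[(c)] Let the model be $\epsilon$-admissible, let $|J|=O(1)$, and let $b_\alpha=O(\bar w^{|V(\alpha)\setminus J|})$. Then
\[
\Big\|\sum_{d<|V(\alpha)\setminus J|\le D}b_\alpha\,\xi^\alpha M_{J\cup V(\alpha)}\Big\|=O\big(n^{(|J|-\epsilon d)/2}\big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Put $\omega_\alpha=\prod_{e\in\alpha}P_e(1-P_e)$. Parseval's identity for independent edges reads
\[
\sum_{\alpha\ne\emptyset}\omega_\alpha(\partial^\alpha F(P))^2=\Var(f\mid P).
\]
This gives (a).

For (b), use $(\E\partial^\alpha F)^2\le\E[\omega_\alpha(\partial^\alpha F)^2]\,\E[\omega_\alpha^{-1}]$. We have $\omega_\alpha=(q(1-q))^{|\alpha|}$ with probability $1-O(\bar w)$, and $\E\Var(f\mid P)\le\Var f$.

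For (c), the set $J\cup V(\alpha)$ is unaffiliated with probability $w_0^{|J\cup V(\alpha)|}$. So by Jensen's inequality and (a),
\[
\sum_\alpha w_0^{|J\cup V(\alpha)|}\langle\xi^\alpha M_{J\cup V(\alpha)}\rangle_f^2\le\sum_\alpha\E(\partial^\alpha F(P))^2=O(1).
\]
By Cauchy--Schwarz, the square of the seminorm in (c) is $O\big(w_0^{-|J|}\sum_{i>d}(n\bar w^2/w_0)^i\big)$. Finally,~\eqref{eq:adm} gives $n\bar w^2/w_0\le n^{-\epsilon}$ and $w_0\ge1/n$.
\end{proof}

\begin{lem}\label{lem:cum}
If $\alpha$ is disconnected, then $\kappa_\alpha=0$. If $\alpha$ is connected and $|\alpha|\ge2$, then $\kappa_\alpha$ equals $\mu_\alpha$ plus a combination of products $\prod_i\mu_{\beta_i}$, with coefficients that depend only on the shape of $\alpha$. In each product, the $\beta_i$ partition $\alpha$ into at least two connected edge sets, and
\[
\mu_\beta=\sum_{a\ge1}(p_a-q)^{|\beta|}w_a^{v(\beta)},\qquad\sum_i(v(\beta_i)-1)\ge v(\alpha)-1 .
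\]
The inequality is strict if $\alpha$ is $2$-connected.
\end{lem}

\begin{proof}
The multilinear moments of $A$ and $P$ agree. So for $|\alpha|\ge2$, $\kappa_\alpha$ is the joint cumulant of $(X_e)_{e\in\alpha}$. These variables are independent across disjoint node sets. This gives the first claim and, with the moment--cumulant formula, the second.

Order the $\beta_i$ so that each meets the union of the earlier ones. Each part after the first adds at most $v(\beta_i)-1$ nodes, which proves the inequality. If equality holds, the last part meets the others in exactly one node, and that node is a cut vertex.
\end{proof}

\begin{lem}[Hypercontractivity; see~{\cite[Chs.~9--10]{OD}}]\label{lem:hyper}
Let $g$ be a polynomial of degree at most $D$ in independent Bernoulli variables with means in $[\epsilon,1-\epsilon]$. Then $\|g\|_{L^4}\le C\|g\|_{L^2}$, where $C$ depends only on $D$ and $\epsilon$.
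\end{lem}

\end{document}
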